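# Corrugated Barriers Yielding Optimal Accuracy for Regular Learning Automata at Mixed Nash Equilibria of 2×2 Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hassan, Oommen and Yazidi equipped the Linear Reward-Inaction ($L_{R-I}$) scheme with artificial barriers so that it approaches the mixed Nash equilibrium of a $2\times2$ game as the barrier and the learning rate $\theta$ vanish. We determine how far this can be improved by time-invariant Learning Automata (LA) whose only state is their action probability. Call such a scheme regular of order $s\in[1,2]$ if its update functions have bounded $C^s$ norm and its responses to reward and penalty differ by order $\theta$. On any neighbourhood of a $2\times2$ game whose only equilibrium is completely mixed, we prove that regular schemes have worst-case steady-state root-mean-square error $\Omega(\theta^{1/(1+s)})$. We also prove that error $\delta$ forces a transient of $\Omega(\delta^{-(2+s)})$ rounds. For $s=2$, the smoothness used in Norman's theory, the barrier scheme meets the first bound, and meets the second up to a logarithm.

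We then add a fine periodic corrugation to the barriers, independent of the game. The resulting scheme meets both bounds for every $s$, up to logarithmic factors. With Lipschitz updates, the error falls from $\theta^{1/3}$ to $\theta^{1/2}$. The expected number of inaccurate rounds falls from $\delta^{-4}$ to $\delta^{-3}$, apart from a superpolynomially small fraction of all rounds.

## I. Introduction

A Learning Automaton repeatedly chooses an action, receives random feedback from an unknown environment, and revises its action probabilities [2]. With two actions, a variable structure LA consists of:

1. a state $p$, the probability of action 1;
2. a learning rate $\theta$;
3. functions $f_{i\beta}$, such that action $i$ and feedback $\beta$ move the state to $p+\theta f_{i\beta}(p)$.

It has no clock and no other memory. We ask how closely, and how quickly, two such automata can approach a mixed Nash equilibrium.

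**Environment types:** Binary feedback is called $P$-type, and feedback in $[0,1]$ is called $S$-type. Our lower bounds already hold for $P$-type feedback. Our upper bounds hold for both types.

**LA with Artificial Barriers:** Oommen [3] used artificial barriers to make ergodic automata absorbing. Yazidi, Silvestre and Oommen [4] used non-absorbing barriers to solve zero-sum games. Hassan, Oommen and Yazidi [1] treated general $2\times2$ games. Their scheme replaces the targets 0 and 1 of $L_{R-I}$ by $p_{min}$ and $p_{max}=1-p_{min}$. Their analysis, based on Norman's theory [5], concerns the mean strategy in the limit of vanishing parameters, and gives no rates.

**LA Applied to Game Theory:** The classical $L_{R-I}$ scheme learns pure equilibria [6]. Mixed equilibria need a stabilizing term, such as a small penalty [7], a mutation [8], [9], or a barrier. This term biases the rest point, while sampling noise sustains oscillations around it [10].

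Muthukumar, Phade and Sahai [11] rule out convergence to mixed equilibria for a class of no-regret rules. The closest quantitative result we know is due to Fiegel et al. [12]. In zero-sum games with unobserved opponent actions, they show that the optimal $L^2$ rate along a single convergent run is $t^{-1/4}$, up to logarithms. That bound does not restrict the time needed to reach one prescribed accuracy $\delta$, for which about $\delta^{-2}$ rounds suffice if averages can be stored. It also does not involve the learning rate or the smoothness of the rule.

**Objective and Contribution of this paper:** Consider $2\times2$ games whose only equilibrium is completely mixed, and the regular schemes defined in Section III. We find the best possible performance, up to logarithmic factors.

| Update functions | Steady-state error | Transient for error $\delta$ | Attained by |
|---|---|---|---|
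| Lipschitz derivative ($s=2$) | $\theta^{1/3}$ | $\delta^{-4}$ | the scheme of [1] |
| $C^s$, $1<s<2$ | $\theta^{1/(1+s)}$ | $\delta^{-(2+s)}$ | corrugated barriers |
| Lipschitz ($s=1$) | $\theta^{1/2}$ | $\delta^{-3}$ | corrugated barriers |

Thus no uniformly smooth regular scheme improves on the exponents of the barrier scheme, but a rougher scheme does. For corrugated barriers, the transient is measured by the expected number of inaccurate rounds, excluding a superpolynomially small long-run fraction.

Two tools come from earlier work. Abe, Sakamoto and Iwasaki [9] used relative entropy centred at the perturbed rest point as a Lyapunov function. Averaging with corrected test functions is classical [13], [14]. To our knowledge, the lower bounds and the corrugation are new.

Section II presents the model and Section III the lower bounds. Section IV analyses the scheme of [1], and Section V the corrugated scheme.

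## II. The Game Model

Players $A$ and $B$ choose action 1 with probabilities $p$ and $q$, and $X=(p,q)$. Given the joint action $(i,j)$, they receive independent feedbacks $\beta^A,\beta^B\in[0,1]$. The laws of these depend only on $(i,j)$ and have means $r_{ij},c_{ij}\in(0,1)$. Each player sees only its own action and feedback. Put
$$D_i^A(q)=qr_{i1}+(1-q)r_{i2},\qquad D_j^B(p)=pc_{1j}+(1-p)c_{2j}.$$

As in [1], we distinguish three cases.

- Case 1: the only equilibrium $X_{\rm opt}=(p_{\rm opt},q_{\rm opt})$ is completely mixed.
- Case 2: one player has a strictly dominant action, and the equilibrium is unique.
- Case 3: there are two strict equilibria and one mixed equilibrium $X_{\rm opt}$.

In Cases 1 and 3,
$$D_1^A-D_2^A=L(q-q_{\rm opt}),\qquad D_1^B-D_2^B=L'(p-p_{\rm opt}),$$
with $LL'<0$ in Case 1 and $LL'>0$ in Case 3. Until Section V-D we consider Case 1, and name the players so that $L>0>L'$.

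The steady-state error is
$$\mathcal E=\limsup_{T\to\infty}\Big(\frac1T\sum_{t<T}\mathbb E|X(t)-X_{\rm opt}|^2\Big)^{1/2}.$$
It measures the strategies actually played, and not only their mean.

We write $\Delta$ for a one-round increment and $\mathbb E_X$ for expectation given the current state. The letters $c,C$ denote positive constants that may change from line to line. They never depend on the learning rates, the barrier or $\delta$.

## III. Lower Bounds for Regular LA

Fix $s\in[1,2]$ and $K\ge5$. Consider a $P$-type scheme $p\mapsto p+\theta f_{i\beta}(p)$ on $[0,1]$, with $0<\theta\le1$. It is *$(s,K)$-regular* if the following hold.

- **(R1)** Each $f_{i\beta}$ is bounded by $K$ and is $K$-Lipschitz. If $s>1$, its derivative is $(s-1)$-Hölder with constant $K$.
- **(R2)** On $[2/K,1-2/K]$, we have $f_{11}-f_{10}\ge1/K$ and $f_{20}-f_{21}\ge1/K$.

Condition (R2) says that a reward favours the chosen action more than a penalty does, and it fixes the scale of $\theta$. The functions may otherwise depend on $\theta$ in any way. The $L_{R-\epsilon P}$ scheme [7] and the scheme of [1] with $p_{min}\le1/K$ are $(2,K)$-regular.

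**Theorem 1.** *Let $\Gamma_0$ be a Case 1 game whose equilibrium $X_0=(p_0,q_0)$ lies in $(2/K,1-2/K)^2$. Let $\mathcal G$ be a neighbourhood of $\Gamma_0$ consisting of Case 1 games. There are $c,\delta_0>0$, depending only on $\Gamma_0,\mathcal G,s,K$, with the following property.*

*Let the players use any two $(s,K)$-regular schemes, with rates $\theta_A,\theta_B$, and put $\theta=\max(\theta_A,\theta_B)$. Suppose that, starting from $X_0$, they achieve $\mathcal E\le\delta\le\delta_0$ in every game of $\mathcal G$. Then:*

1. *$\delta\ge c\,\theta^{1/(1+s)}$.*
2. *In some game of $\mathcal G$, with probability at least $1/2$, $|X(t)-X_{\rm opt}|\ge c\sqrt\delta$ for all $t\le c\,\delta^{-(2+s)}$.*

*Proof.* After exchanging the players and renaming actions, we may assume that $\theta_A=\theta$ and $L>0>L'$.

*Step 1: the bias is small on a whole interval.* Keep the slopes $d_i=r_{i1}-r_{i2}$ of $\Gamma_0$. Consider the games with $D_i^A(q)=v+d_i(q-q_{\rm opt})$, and likewise for $B$ with a level $v'$. Choose $h>0$ so that these games lie in $\mathcal G$ whenever $v,v',p_{\rm opt},q_{\rm opt}$ are within $h$ of their values in $\Gamma_0$. Require also that $I_A=[p_0-h,p_0+h]$ and $I_B=[q_0-h,q_0+h]$ lie in $[2/K,1-2/K]$.

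Write $\mathbb E_X\Delta p=\theta F_A(X)$ and $\mathbb E_X\Delta q=\theta_BF_B(X)$. Then
$$F_A=e_0(p)+v\big(e_1(p)+e_2(p)\big)+a(p)(q-q_{\rm opt}),$$
where
$$e_0=pf_{10}+(1-p)f_{20},\quad e_1=p(f_{11}-f_{10}),\quad e_2=(1-p)(f_{21}-f_{20}),$$
and $a=d_1e_1+d_2e_2=Le_1+d_2(e_1+e_2)$.

Since $p$ is bounded, the time averages of $\mathbb EF_A(X(t))$ tend to zero. Since $F_A$ is Lipschitz, $|F_A(X_{\rm opt})|\le C\delta$. Varying $p_{\rm opt}$ gives $|e_0+v(e_1+e_2)|\le C\delta$ on $I_A$. Varying $v$ then gives $|e_1+e_2|\le C\delta$, so $a\ge c$ on $I_A$ by (R2).

The same argument applies to $B$. Fix $v,v'$ at their values in $\Gamma_0$. On $I_A\times I_B$ we obtain
$$F_A=a(p)\,[q-q_{\rm opt}+u(p)],\qquad F_B=-b(q)\,[p-p_{\rm opt}+w(q)].\tag{1}$$
Here $c\le a,b\le C$ and $|u|,|w|\le C\delta$. All four functions have bounded $C^s$ norm and do not depend on $X_{\rm opt}$.

*Step 2: some game is almost undamped.* If $s>1$, the mean value theorem gives $p_1$ within $h/2$ of $p_0$ with $|u'(p_1)|\le C\delta$. If $s=1$, take $p_1=p_0$. In both cases,
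$$|u(p)-u(p_1)|\le C(\delta|p-p_1|+|p-p_1|^s).$$
Choose $q_1$ in the same way for $w$. Take the game with $q_{\rm opt}=q_1+u(p_1)$ and $p_{\rm opt}=p_1+w(q_1)$.

Put $Z=(x,y)=(p-p_1,q-q_1)$, $a_1=a(p_1)$, $b_1=b(q_1)$ and $\mathcal R=\delta|Z|+|Z|^s$. By (1),
$$F_A=a_1y+O(\mathcal R),\qquad F_B=-b_1x+O(\mathcal R).$$
These also hold outside $I_A\times I_B$, where $|Z|\ge h/2$. Define
$$z=x+\mathrm i\,y\sqrt{\frac{\theta a_1}{\theta_Bb_1}},\qquad \lambda=1-\mathrm i\sqrt{\theta\theta_Ba_1b_1}.$$
Then
$$z(t+1)=\lambda z(t)+\theta N_t+O(\theta\mathcal R(t)),$$
where the $N_t$ are martingale differences bounded by $C$.

For $n\le\theta^{-2}$ we have $1\le|\lambda|^n\le C$. Iterating gives
$$x(t+n)=\operatorname{Re}(\lambda^nz(t))+\theta M+O\Big(\theta\sum_{k<n}\mathcal R(t+k)\Big),\tag{2}$$
where $M=\sum_{k<n}\operatorname{Re}(\lambda^kN_{t+n-1-k})$.

Take $t$ uniform on $\{0,\dots,T-1\}$, with $T$ large. For $k\le n$ we have $\mathbb E|Z(t+k)|^2\le C\delta^2$. Hence $\mathbb E\mathcal R(t+k)\le C\delta^s$ and $\Pr(p(t+k)\in I_A)\ge1/2$.

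When $p\in I_A$, the randomness of $A$'s feedback alone gives $\operatorname{Re}(\lambda^kN)$ conditional variance at least $c\cos^2k\vartheta$. Here $\vartheta=|\arg\lambda|<\pi/2$, and we used (R2). Moreover, $\sum_{k<n}\cos^2k\vartheta\ge n/12$. Indeed, if $n\vartheta\le\pi$, the first third of the terms suffice. Otherwise the sum is at least $n/2-1/(2\sin\vartheta)\ge n/4$.

Thus $\mathbb EM^2\ge cn$, while $\mathbb EM^4\le Cn^2$ by Azuma's inequality. Hölder's inequality gives $\mathbb E|M|\ge c\sqrt n$. Since $M$ is centred given the history up to $t$,
$$\mathbb E|\operatorname{Re}(\lambda^nz(t))+\theta M|\ge\tfrac12\theta\,\mathbb E|M|.$$
Therefore (2) yields
$$c\,\theta\sqrt n\le C\delta+C\theta n\delta^s\qquad(1\le n\le\theta^{-2}).$$
Taking $n=1$ gives $\theta\le C\delta$. Now take $n=\lceil(C_1\delta/\theta)^2\rceil$ with a large constant $C_1$. This gives $\delta\le C\delta^{2+s}/\theta$, proving the first assertion.

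*Step 3: the transient.* Put $\tau=\theta_B/\theta$. If $\tau\le\delta$, take $X_{\rm opt}=(p_0,q_0+h)$. Then $B$ needs at least $h/(2K\theta\delta)$ rounds to come within $h/2$ of $q_{\rm opt}$.

If $\tau>\delta$, take $X_{\rm opt}=(p_0+h_1,q_0)$ for a small constant $h_1$. On $I_A\times I_B$ define
$$\mathcal H=\int_{p_{\rm opt}}^p\frac{p'-p_{\rm opt}}{a(p')}\,dp'+\frac1\tau\int_{q_{\rm opt}}^q\frac{q'-q_{\rm opt}}{b(q')}\,dq'.$$
Then $c|X-X_{\rm opt}|^2\le\mathcal H\le C|X-X_{\rm opt}|^2/\tau$, and $ch_1^2\le\mathcal H(X_0)\le Ch_1^2$.

For small $h_1$, a step from the set $\{\mathcal H\le2\mathcal H(X_0)\}$ stays in $I_A\times I_B$. On that set $|\Delta\mathcal H|\le C\theta$. The cross terms from (1) cancel, leaving
$$|\mathbb E_X\Delta\mathcal H|\le C(\theta\delta+\theta^2)\le C\theta\delta.$$
Over $c/(\theta\delta)$ rounds, the total drift and the martingale variance of the stopped process are as small as we wish, by the choice of $c$. By Kolmogorov's inequality, with probability at least $1/2$, $\mathcal H$ stays within a factor 2 of $\mathcal H(X_0)$. On this event $|X-X_{\rm opt}|^2\ge c\tau\ge c\delta$.

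Finally, $1/(\theta\delta)\ge c\delta^{-(2+s)}$ by the first assertion. ∎

## IV. The $L_{R-I}$ with Flat Barriers

Write $\epsilon=p_{min}$, $\pi_1=1-\epsilon$ and $\pi_2=\epsilon$. After action $i$, player $A$ updates by
$$p(t+1)=p(t)+\theta\beta^A\big(\pi_i+\rho(p(t))-p(t)\big).\tag{3}$$
Player $B$ uses the same rule. The scheme of [1], in both its $P$-type and $S$-type forms, is the case $\rho=0$.

We assume $\bar\rho=\sup|\rho|\le\epsilon/2$. The square $[\epsilon/2,1-\epsilon/2]^2$ is then invariant, and $X(0)$ is any point of it. Until Section V-D, constants are uniform over a given compact set of Case 1 games and over all feedback laws.

With $\bar D^A=pD_1^A+(1-p)D_2^A$, we have $\mathbb E_X\Delta p=\theta(W_1+\bar D^A\rho(p))$, where
$$\frac{W_1}{p(1-p)}=L(q-q_{\rm opt})+\epsilon\Big(\frac{D_2^A(q)}p-\frac{D_1^A(q)}{1-p}\Big).\tag{4}$$
Define $W_2$ in the same way for $B$. By the implicit function theorem, $(W_1,W_2)$ has a zero $X_\epsilon=(p_\epsilon,q_\epsilon)=X_{\rm opt}+O(\epsilon)$.

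From now on, $x=p-p_\epsilon$ and $y=q-q_\epsilon$. The right side of (4) is affine in $q$. Evaluating it at $(p_\epsilon,q)$ and then moving $p$ gives
$$W_1=L_Ap(1-p)y-\epsilon\gamma_Ax,\qquad W_2=-L_Bq(1-q)x-\epsilon\gamma_By.\tag{5}$$
Here $L_A=L+O(\epsilon)$ and $L_B=|L'|+O(\epsilon)$ are constants. Also
$$\gamma_A=\frac{(1-p)D_2^A(q)}{p_\epsilon}+\frac{pD_1^A(q)}{1-p_\epsilon}\in[c,C],$$
and likewise $\gamma_B\in[c,C]$. With KL denoting binary relative entropy, put
$$H=\frac{\mathrm{KL}(p_\epsilon\|p)}{L_A}+\frac{\mathrm{KL}(q_\epsilon\|q)}{L_B}.$$
Then $c|X-X_\epsilon|^2\le H\le C\ln(1/\epsilon)$.

**Lemma 1.** *If $\epsilon$, $\theta/\epsilon$ and $\bar\rho/\epsilon$ are below a small constant, then*
$$\mathbb E_X\Delta H\le-c\theta\epsilon H+C\theta\nu,\qquad\nu=\theta+\bar\rho^2/\epsilon.$$

*Proof.* We have $\partial_pH=x/(L_Ap(1-p))$, so the cross terms from (5) cancel. Along one step, $\partial_p^2H\le C/(p(1-p))^2$. Also $\mathbb E_X(\Delta p)^2\le C\theta^2p(1-p)$. The remaining contribution of $p$ is therefore at most
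$$\theta\,\frac{-c\epsilon x^2+C\bar\rho|x|+C\theta}{p(1-p)}\le\theta\,\frac{-c\epsilon x^2+C\nu}{p(1-p)}.$$
If $|x|\ge\frac12\min(p_\epsilon,1-p_\epsilon)$, the negative term absorbs $C\nu$. Otherwise $p(1-p)\ge c$. Now use $\mathrm{KL}(p_\epsilon\|p)\le x^2/(p(1-p))$, and add the contribution of $q$. ∎

**Theorem 2.** *In Case 1, if $\rho=0$ and $\epsilon$ and $\theta/\epsilon$ are sufficiently small, then*
$$\mathbb E|X(t)-X_{\rm opt}|^2\le C\Big(\epsilon^2+\frac\theta\epsilon+e^{-c\theta\epsilon t}\ln\frac1\epsilon\Big).$$
*With $\epsilon=\theta^{1/3}$, the root-mean-square error is $O(\theta^{1/3})$ at all times $t\ge C\theta^{-4/3}\ln(1/\theta)$.*

*Proof.* Iterate Lemma 1 with $\nu=\theta$, and use $|X_\epsilon-X_{\rm opt}|\le C\epsilon$. ∎

This matches Theorem 1 for $s=2$, up to a logarithm in the transient.

## V. The $L_{R-I}$ with Corrugated Barriers

### A. Corrugated Barriers

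Fix $s\in[1,2]$ and a large absolute constant $n_0$. In (3), choose
$$\Lambda=\ln(1/\theta),\qquad m=\Lambda^4,\qquad\epsilon=\Lambda^{n_0}\theta^{1/(1+s)},$$
$$\rho(p)=\theta\,\frac d{dp}\Psi\Big(\frac p\epsilon\Big),\qquad\Psi(u)=\frac m{1+m^2\sin^2\pi u}.\tag{6}$$
The function $\Psi$ has period 1 and mean at most 1. Its peaks have height $m$ and width of order $1/m$, and $\rho$ pulls weakly toward them.

The idea is that the strategies circle the equilibrium and linger at their turning points. On a large orbit, $\Psi$ averages to a bounded quantity. On an orbit of radius about $\epsilon$ that turns inside a peak, it averages to order $\sqrt m$. A pattern that is the same everywhere thus creates a deep trap next to the unknown equilibrium.

Throughout, $\theta$ is sufficiently small, and
$$\kappa=\theta/\epsilon^2\le\Lambda^{-2n_0}.$$
We write $a\lesssim b$, or $a=\tilde O(b)$, if $|a|\le C\Lambda^nb$ for an absolute constant $n$ independent of $n_0$. Only finitely many such estimates are used. We choose $n_0$ so that every term $\tilde O(\kappa)$ is $o(1/\Lambda)$.

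The function $\Psi$ is analytic and bounded by $2m$ in the strip $|\operatorname{Im}u|\le c/m$. Cauchy's estimates give $\rho\lesssim\kappa\epsilon$ and $\rho'\lesssim\kappa$. They also show that the $(s-1)$-Hölder constant of $\rho'$ is $\tilde O(\theta\epsilon^{-1-s})=o(1)$. Hence the $P$-type scheme is $(s,K)$-regular for each fixed $K\ge5$, and Lemma 1 applies with $\nu=o(\epsilon)$.

### B. Averaging over One Cycle

Introduce the coordinates
$$\xi=\operatorname{sgn}(x)\sqrt{2\,\mathrm{KL}(p_\epsilon\|p)/L_A},\qquad\eta=\operatorname{sgn}(y)\sqrt{2\,\mathrm{KL}(q_\epsilon\|q)/L_B}.$$
Write $Y=(\xi,\eta)=(r\sin\varphi,r\cos\varphi)$, so that $H=r^2/2$.

The inverse maps $p(\xi)$ and $q(\eta)$ are analytic in a fixed complex neighbourhood of $[-5,5]$. Their derivatives on that interval lie in $[c,C]$. Put $\Psi_A(\xi)=\Psi(p(\xi)/\epsilon)$ and $\Psi_B(\eta)=\Psi(q(\eta)/\epsilon)$. With $k=\Lambda^6/\epsilon$, Cauchy's estimates give
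$$|\Psi_A^{(j)}|,\ |\Psi_B^{(j)}|\le2mk^j\qquad(j\le10\Lambda).\tag{7}$$

For $\epsilon\le r\le4$, Taylor's formula and (5) give $|\Delta Y|\le C\theta$ and
$$\begin{aligned}\theta^{-1}\mathbb E_X\Delta Y&=\Omega\,(\eta,-\xi)-\epsilon(\tilde\gamma_A\xi,\tilde\gamma_B\eta)+\theta\big(n_A\Psi_A',\,n_B\Psi_B'\big)+O(\theta),\\ \theta^{-2}\mathbb E_X[\Delta Y\Delta Y^\intercal]&=\Sigma+O(r).\end{aligned}\tag{8}$$
Here $\Omega=xy/(\xi\eta)$, $\tilde\gamma_A=\gamma_Ax\,\xi'(p)/\xi$ and $n_A=\bar D^A\xi'(p)^2$, and likewise for $B$. These functions are uniformly smooth and lie in $[c,C]$. Let $\Omega_0,n_A^0,n_B^0$ be their values at $r=0$.

The constant matrix $\Sigma$ is the second moment, at $X_\epsilon$, of
$$\big(\xi'(p_\epsilon)\beta^A(\pi_i-p_\epsilon),\ \eta'(q_\epsilon)\beta^B(\pi_j-q_\epsilon)\big).$$
Each of the four sign patterns occurs with probability at least $c$ and with both entries at least $c$ in modulus. So $cI\preceq\Sigma\preceq CI$.

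Let $e_r$ be the radial unit vector, $\sigma(\varphi)=e_r^\intercal\Sigma e_r$ and $\sigma_\perp=\operatorname{tr}\Sigma-\sigma$. For a function $h$ of the angle, put
$$[h]=\int_0^{2\pi}h\,d\varphi\Big/\int_0^{2\pi}\sigma\,d\varphi.$$
In particular $[\sigma_\perp]=1$. Define
$$U=n_A^0\Psi_A(\xi)+n_B^0\Psi_B(\eta),\qquad F=\theta\,\partial_rU,\qquad V(r)=2[U],$$
and the operator
$$\mathcal A=\Omega_0\partial_\varphi+\frac{\theta\sigma}2\partial_r^2+\Big(F+\frac{\theta\sigma_\perp}{2r}\Big)\partial_r.$$

**Lemma 2.** *We have $0\le V\le Cm$, and $V\le C$ on $[m^2\epsilon,4]$. There are $r_0\in[2\epsilon,C\epsilon]$ and $w=c\epsilon/m$ such that $V\ge c\Lambda^2$ on $[r_0,r_0+w]$.*

*Proof.* The first bound follows from $0\le\Psi\le m$. Next,
$$\int_0^{2\pi}\Psi_A(r\sin\varphi)\,d\varphi=2\int_{-r}^r\frac{\Psi_A(\xi)}{\sqrt{r^2-\xi^2}}\,d\xi.$$
Cut $[-r,r]$ at the points where $p/\epsilon$ is an integer. The two outermost pieces at each end contribute at most $Cm\sqrt{\epsilon/r}$, which is bounded for $r\ge m^2\epsilon$. On every other piece, $\Psi_A$ has bounded mean and the weight varies by a bounded factor. These pieces contribute at most $C$ in total. The same holds for $\Psi_B$.

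Choose an integer $l$ with $r_0=\xi(l\epsilon)\in[2\epsilon,C\epsilon]$. Suppose that $r\in[r_0,r_0+w]$ and $|\varphi-\pi/2|\le c/\sqrt m$. For small enough constants, $|p/\epsilon-l|\le1/(\pi m)$, so $\Psi_A\ge m/2$. Since both terms of $U$ are nonnegative, $V\ge c\sqrt m$. ∎

The next lemma justifies averaging uniformly in the radius. Its error must be smaller than the drift $\theta/r$ caused by the noise, even on orbits that cross very many peaks.

**Lemma 3.** *Let $\epsilon\le r\le4$ and $z=\sqrt{\epsilon/r}$. Then $V^{(j)}\lesssim z\epsilon^{-j}$ for $1\le j\le3$. There is a smooth function $\chi(r,\varphi)$, periodic in $\varphi$, such that for derivatives of total order at most 3,*
$$\partial_r^j\chi\lesssim\kappa z\epsilon^{1-j},\qquad\partial_r^j\partial_\varphi^l\chi\lesssim\kappa\epsilon^{1-j}(r/\epsilon)^{l-1}\quad(l\ge1),\tag{9}$$
*and*
$$\mathcal A(r+\chi)=\frac{\theta\sigma}2\Big(V'+\frac1r\Big)+\tilde O\Big(\frac{\kappa\theta}r\Big).\tag{10}$$

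*Proof.* *Step 1: an oscillatory estimate.* Let $I$ be an arc inside one quadrant, at distance $d$ from the multiples of $\pi/2$. We claim that, for $j\le5\Lambda$,
$$\Big|\int_I\partial_r^jF\,d\varphi\Big|\le C\theta mk^{j+1}\frac{z^2}{z+d}.\tag{11}$$
The contribution of $A$ to the integrand is
$$\theta n_A^0\sin^{j+1}\!\varphi\;\Psi_A^{(j+1)}(r\sin\varphi)=\theta n_A^0\,\frac{\sin^{j+1}\varphi}{r\cos\varphi}\,\partial_\varphi\big(\Psi_A^{(j)}(r\sin\varphi)\big).$$
The function $\sin^{j+1}\varphi/\cos\varphi$ is monotone on $I$ and bounded by $C/d$. Integration by parts and (7) give the bound $C\theta mk^j/(rd)$. Since $1/r\le kz^2$, this proves the claim for $d\ge z$.

If $d<z$, the part of $I$ within $z$ of a multiple of $\pi/2$ contributes at most $C\theta mk^{j+1}z$ by (7). The rest is covered by the previous case. The contribution of $B$ is symmetric.

Since $\theta V'=2[F]$, the bounds on $V$ follow.

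*Step 2: terms linear in the corrugation.* Let $\mathcal Ih$ be the periodic solution of
$$\Omega_0\partial_\varphi\mathcal Ih=[h]\sigma-h,\qquad[\sigma\mathcal Ih]=0.$$
The operator $\mathcal I$ commutes with $\partial_r$. Also $|\mathcal Ih|\le C\sup_I|\int_Ih\,d\varphi|$, where $I$ ranges over arcs.

Put $J=\lceil2\Lambda\rceil$, and define
$$\chi_1=\mathcal IF,\qquad\chi_{i+1}=\mathcal I\Big(\frac{\theta\sigma}2\partial_r^2\chi_i\Big),\qquad S_i=\chi_1+\dots+\chi_i.$$
For fixed $j$ and $i\le J$, (11) gives
$$|\partial_r^j\chi_i|\le(C\theta k^2)^{i-1}\,C\theta mk^{j+1}z.$$
Here $C\theta k^2\le1/e$. Hence $\partial_r^jS_i\lesssim\kappa z\epsilon^{1-j}$ and $\theta\partial_r^2\chi_J\lesssim\theta^2$.

Since $[\sigma\partial_r^2\chi_i]=0$, we have, with $S_0=0$,
$$\Omega_0\partial_\varphi S_i=[F]\sigma-F-\frac{\theta\sigma}2\partial_r^2S_{i-1}.\tag{12}$$
By (7), $\partial_r^j\partial_\varphi^lF\lesssim\kappa\epsilon^{1-j}(r/\epsilon)^l$. Differentiating (12) and using induction on $l$ shows that the $S_i$ satisfy (9) at every fixed order. For $S=S_J$, (12) gives
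$$\Omega_0S_\varphi+\frac{\theta\sigma}2S_{rr}+F=\frac{\theta\sigma}2V'+\tilde O(\theta^2).\tag{13}$$

*Step 3: the quadratic term.* Let $P(\varphi)$ be the primitive of $\partial_r^aF$ that vanishes at the midpoint of a quadrant. By (11), on that quadrant,
$$\sup|P|\lesssim\kappa\epsilon^{1-a}z,\qquad\int|P|\,d\varphi\lesssim\kappa\epsilon^{1-a}z^2.$$
Integrate by parts and apply (9) to $S$. For every arc $I$, this gives
$$\int_I\partial_r^aF\,\partial_r^bS\,d\varphi\lesssim\kappa^2\epsilon^{2-a-b}z^2.$$
As $\kappa\epsilon z^2=\theta/r$, the Leibniz rule yields
$$\int_I\partial_r^j(FS_r)\,d\varphi\lesssim\epsilon^{-j}\kappa\theta/r.\tag{14}$$

Now define
$$S^*=\mathcal I\Big(FS_r+\frac{\theta\sigma_\perp}{2r}\Big).$$
By (14), $\partial_r^jS^*\lesssim\epsilon^{-j}\theta/r$. Differentiating its defining equation shows that $S^*$ also satisfies (9). That equation and (14) give
$$\Omega_0S^*_\varphi+FS_r+\frac{\theta\sigma_\perp}{2r}=\frac{\theta\sigma}{2r}+\tilde O(\kappa\theta/r).\tag{15}$$

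Set $\chi=S+S^*$. Then $\mathcal A(r+\chi)$ is the sum of the left sides of (13) and (15), plus
$$\frac{\theta\sigma}2S^*_{rr}+FS^*_r+\frac{\theta\sigma_\perp}{2r}\chi_r.$$
Each of these three terms, and also $\theta^2$, is $\tilde O(\kappa\theta/r)$. ∎

### C. Convergence in Case 1

**Theorem 3.** *Let both players use (3) and (6), with $P$-type or $S$-type feedback, and put*
$$\delta=\Lambda^{n_0+9}\theta^{1/(1+s)}.$$
*Uniformly over any compact set of Case 1 games, for all sufficiently small $\theta$, all $X(0)\in[\epsilon/2,1-\epsilon/2]^2$ and all $T$,*
$$\sum_{t<T}\Pr\big(|X(t)-X_{\rm opt}|>\delta\big)\le\frac{C\Lambda}{\theta\epsilon}+Te^{-c\Lambda^2}.$$
*In particular, $\mathcal E\le2\delta$. The first term on the right is $\delta^{-(2+s)}$ up to a power of $\Lambda$.*

*Proof.* Let $\zeta(r)\in[0,1]$ be a fixed smooth cutoff, equal to 1 for $r\le1$ and to 0 for $r\ge2$. Define $g$ on $[r_0,\infty)$ by
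$$g(r_0)=0,\qquad g'(r)=r^{-1-1/\Lambda}e^{-\zeta(r)V(r)}.$$
Put
$$G=g+g'\zeta\chi\quad(r\ge r_0),\qquad G=0\quad(r<r_0).$$
Since $V\ge0$, we have $g\le\Lambda\epsilon^{-1/\Lambda}\le e\Lambda$. Together with (9), this gives $|G|\le C\Lambda$. We bound the drift of $G$ in three regions.

*The trap, $r\le r_0+w/2$.* One step changes $r$ by $O(\theta)=o(w)$. By Lemma 2, $|G|\le Ce^{-c\Lambda^2}$ throughout $r\le r_0+w$. Thus
$$\mathbb E_X\Delta G\le Ce^{-c\Lambda^2}.$$

*The middle region, $r_0+w/2\le r\le3$.* A step from here stays where $G$ is smooth. Lemma 3 gives $g^{(j+1)}\lesssim g'z\epsilon^{-j}$ for $1\le j\le3$. In particular, $g'$ changes by a bounded factor along a step. By (9),
$$\nabla G=g'\big(e_r+\tilde O(\kappa)\big),\qquad\nabla^jG\lesssim g'\epsilon^{1-j}\quad(j\le3),$$
$$\partial_r^j\partial_\varphi^lG\lesssim g'\kappa\epsilon^{1-j}(r/\epsilon)^{l-1}\quad(l\ge1).$$

Expand $G$ to second order and use (8). The following are each $\tilde O(\kappa\epsilon r)g'$:

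- the error from replacing $\Omega,n_A,n_B$ by their values at $r=0$;
- the contributions of the $O(\theta)$ and $O(r)$ terms in (8);
- the third-order remainder, which is $\tilde O(\theta^2\epsilon^{-2})g'$.

The barrier term in (8) contributes at most $-c\epsilon rg'$. Therefore
$$\theta^{-1}\mathbb E_X\Delta G\le\Omega_0G_\varphi+\theta\nabla U\cdot\nabla G+\frac\theta2\operatorname{tr}(\Sigma\nabla^2G)-c\epsilon rg'.$$
In polar coordinates, the first three terms equal $\mathcal AG$ plus bounded multiples of
$$\theta|\nabla U|\,G_\varphi/r,\qquad\theta G_{r\varphi}/r,\qquad\theta G_\varphi/r^2,\qquad\theta G_{\varphi\varphi}/r^2.$$
Each of these is $\tilde O(\kappa\theta/r)g'$.

For $r\le1$,
$$\mathcal AG=g'\mathcal A(r+\chi)+\frac{\theta\sigma}2g''+\theta\sigma g''\chi_r+\frac{\theta\sigma}2g'''\chi+\Big(F+\frac{\theta\sigma_\perp}{2r}\Big)g''\chi.$$
Each of the last three terms is $\tilde O(\kappa^2\epsilon z^2)g'=\tilde O(\kappa\theta/r)g'$. Also $g''/g'=-V'-(1+1/\Lambda)/r$. Hence (10) gives
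$$\mathcal AG=g'\Big(-\frac{\theta\sigma}{2\Lambda r}+\tilde O\Big(\frac{\kappa\theta}r\Big)\Big).$$
By the choice of $n_0$, the negative term absorbs all the errors of size $\tilde O(\kappa\theta/r)$.

For $1\le r\le3$, the derivative bounds give $\mathcal AG\lesssim\kappa\epsilon g'$ directly, and $\kappa\theta/r\le\kappa\epsilon$. These are absorbed by $-c\epsilon rg'$.

Throughout the middle region, therefore,
$$\mathbb E_X\Delta G\le-c\theta\epsilon\,rg'\le0.$$
By Lemma 2, $rg'\ge c$ when $r\ge m^2\epsilon$.

*The outer region, $r\ge3$.* The next state has $r\ge2$. There, $G$ is a concave function of $H$ with derivative $r^{-2-1/\Lambda}$. Lemma 1, $\nu=o(\epsilon)$ and $r\le C\sqrt\Lambda$ give
$$\mathbb E_X\Delta G\le r^{-2-1/\Lambda}\big(-c\theta\epsilon r^2+C\theta\nu\big)\le-c\theta\epsilon.$$

Combining the three regions,
$$\mathbb E_X\Delta G\le-c\theta\epsilon\,\mathbf 1\{r\ge m^2\epsilon\}+Ce^{-c\Lambda^2}.$$
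Sum over $t<T$, use $|G|\le C\Lambda$, and divide by $c\theta\epsilon$. The factor $C/(\theta\epsilon)$ on the exponential is absorbed by decreasing $c$. Finally, $r<m^2\epsilon$ implies $|X-X_{\rm opt}|\le Cm^2\epsilon\le\delta$. ∎

### D. Cases 2 and 3

The corrugated scheme also approaches equilibrium in the other two cases of [1].

**Theorem 4.** *Fix a game in Case 2 or Case 3, and fix $h>0$. Under (3) and (6), the long-run expected fraction of rounds spent farther than $h$ from the set of Nash equilibria is $O(\epsilon\Lambda)$ as $\theta\to0$.*

*Proof.* We use only $\theta+\bar\rho=o(\epsilon)$, so actions may be renamed freely. Taylor's formula gives $\mathbb E_X\Delta(-\ln p)\le-\mathbb E_X\Delta p/p+C\theta^2/p$. The barrier term in $W_1$ is at least $\epsilon(c-2p)$, which absorbs both $\rho$ and the second-order term. Thus
$$\mathbb E_X\Delta(-\ln p)\le\theta(\bar D^A-D_1^A+C\epsilon),\tag{16}$$
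and likewise for every action of either player.

*Case 2.* Suppose that action 1 is dominant for $A$, and that action 1 is $B$'s unique best reply to it. Then
$$\bar D^A-D_1^A\le-c(1-p),\qquad\bar D^B-D_1^B\le-c(1-q)+C(1-p).$$
Averaging (16) over time shows that the long-run means of $1-p$ and $1-q$ are $O(\epsilon)$.

*Case 3.* Assume $L,L'>0$, and put $\Pi=(p-p_{\rm opt})(q-q_{\rm opt})$. Then
$$\theta^{-1}\mathbb E_X\Delta\Pi\ge Lp(1-p)(q-q_{\rm opt})^2+L'q(1-q)(p-p_{\rm opt})^2-C\epsilon.$$
So the long-run fraction of rounds outside fixed neighbourhoods of $X_{\rm opt}$ and the four corners is $O(\epsilon)$.

To exclude the corner $(0,1)$, multiply $-\ln p$ by a smooth bump that equals 1 near that corner and has small support. By (16), this product has drift at most $-c\theta$ near the corner. Its drift is at most $C\theta\Lambda$ in a transition zone that avoids all five points, and zero elsewhere. The corner therefore receives a fraction $O(\epsilon\Lambda)$ of the rounds. The corner $(1,0)$ is symmetric. ∎

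## VI. Conclusion

For regular two-action LA at a unique, completely mixed equilibrium, the best steady-state error is $\theta^{1/(1+s)}$ and the shortest transient is $\delta^{-(2+s)}$, up to logarithmic factors. The barrier scheme of [1] has the optimal exponents among uniformly smooth regular schemes. Corrugating its barriers improves both exponents to the best values possible for Lipschitz regular schemes.

The results have three limits. The power of the logarithm in Theorem 3 is large, so we claim no gain at practical learning rates and report no simulations. That theorem counts inaccurate rounds and does not bound the error at a prescribed round. The lower bounds concern root-mean-square error and do not cover automata with a clock or additional memory. The optimal logarithmic factors, and the corresponding laws for more than two actions, remain open.

## References

[1] I. Hassan, B. J. Oommen and A. Yazidi, "Adaptive learning with artificial barriers yielding Nash equilibria in general games," arXiv:2203.15780, 2022.

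[2] K. S. Narendra and M. A. L. Thathachar, "Learning automata: A survey," *IEEE Trans. Syst., Man, Cybern.*, vol. 4, 1974.

[3] B. J. Oommen, "Absorbing and ergodic discretized two-action learning automata," *IEEE Trans. Syst., Man, Cybern.*, vol. 16, 1986.

[4] A. Yazidi, D. Silvestre and B. J. Oommen, "Solving two-person zero-sum stochastic games with incomplete information using learning automata with artificial barriers," *IEEE Trans. Neural Netw. Learn. Syst.*, 2021, doi:10.1109/TNNLS.2021.3099095.

[5] M. F. Norman, *Markov Processes and Learning Models*. Academic Press, 1972.

[6] P. S. Sastry, V. V. Phansalkar and M. A. L. Thathachar, "Decentralized learning of Nash equilibria in multi-person stochastic games with incomplete information," *IEEE Trans. Syst., Man, Cybern.*, vol. 24, 1994.

[7] S. Lakshmivarahan and K. S. Narendra, "Learning algorithms for two-person zero-sum stochastic games with incomplete information: A unified approach," *SIAM J. Control Optim.*, vol. 20, 1982.

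[8] J. Bauer, S. West, E. Alonso and M. Broom, "Mutation-bias learning in games," arXiv:2405.18190, 2024.

[9] K. Abe, M. Sakamoto and A. Iwasaki, "Mutation-driven follow the regularized leader for last-iterate convergence in zero-sum games," arXiv:2206.09254, 2022.

[10] T. Galla, "Intrinsic noise in game dynamical learning," arXiv:0910.4022, 2009.

[11] V. Muthukumar, S. Phade and A. Sahai, "On the impossibility of convergence of mixed strategies with optimal no-regret learning," arXiv:2012.02125.

[12] C. Fiegel, P. Ménard, T. Kozuno, M. Valko and V. Perchet, "The harder path: Last iterate convergence for uncoupled learning in zero-sum games with bandit feedback," *ICML*, 2025, arXiv:2604.16087.

[13] R. Z. Khasminskii, "On the principle of averaging for Itô's stochastic differential equations," *Kybernetika*, vol. 4, 1968.

[14] H. J. Kushner, *Approximation and Weak Convergence Methods for Random Processes*. MIT Press, 1984.
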